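# The optimal error of the ε-matrix mechanism is hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism answers a workload of linear queries by adding noise to a second set of queries, called the strategy. With Gaussian noise, the best strategy solves a semidefinite program, and the singular value bound of Li and Miklau often predicts its error. With Laplace noise, the mechanism's original form, neither an efficient optimizer nor an accurate general bound is known.

Our main result is that neither exists, assuming the randomized Exponential Time Hypothesis. For workloads over $n$ cells, no polynomial-time algorithm approximates the minimum error of the $\epsilon$-matrix mechanism within $n^{1/(\log\log n)^c}$, for an absolute constant $c$.

We also prove nearly tight unconditional bounds for two common classes of workloads. For range queries in any fixed dimension, the wavelet strategy is optimal up to a power of $\log\log n$. For weighted data cubes of fixed order, answering each cuboid directly is optimal up to polylogarithmic factors.

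## 1 Introduction

An analyst who needs private answers to many related queries can often do better by asking different ones. The matrix mechanism [17] makes this systematic: it answers a strategy with independent noise and reconstructs the workload linearly. Hierarchical, wavelet and Fourier methods are all instances of it.

Choosing the strategy has been the central problem since the mechanism was introduced. Under $\epsilon$-differential privacy it was formulated as a rank-constrained semidefinite program [17]. Practical systems attack it by local search, often within restricted families [20, 27]. To judge their output, one needs to know the optimum.

Li and Miklau [18] proposed this optimum as a measure of how hard a workload is, and bounded it below by a function of the singular values. With Gaussian noise their bound is exact for data cubes and empirically close for ranges. With Laplace noise they left its quality open for workloads with more queries than cells. Is some other efficiently computable measure accurate? Can a near-optimal strategy be found efficiently? Do ranges and data cubes have much better strategies than those in use?

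We answer these questions as follows.

- Our main result (Theorem 4.1) is that the minimum error is hard to approximate within an almost polynomial factor. This rules out both a polynomial-time strategy optimizer and a polynomial-time error measure with a polylogarithmic guarantee.
- For every weighted data cube workload of fixed order, we determine the minimum error up to polylogarithmic factors (Theorem 5.1). It can exceed the singular value bound polynomially.
- For $k$-dimensional ranges on a grid of side $N$, the minimum error per query is $\log^{3k-o(1)}N$ (Theorem 5.2), while the singular value bound gives $O(\log^{2k}N)$. These workloads have more queries than cells.

The results cover all real strategies, with any number of rows. They concern the matrix mechanism, and they do not limit other private algorithms.

Section 2 gives definitions and Section 3 our lower bound technique. Section 4 proves the main theorem. Section 5 treats common workloads, and Section 6 compares mechanisms. Proofs omitted from the body appear in Appendix A.

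## 2 Definitions & Background

### 2.1 Workloads & the ε-matrix mechanism

A database is a vector $x$ of $n$ cell counts. A workload is an $m\times n$ matrix $W$, with answers $Wx$. The sensitivity $\Delta_A$ of a matrix $A$ is the largest $\ell_1$ norm of a column.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular values. We set $\|f\|_{L_q}=(\mathbb E|f|^q)^{1/q}$, viewing a vector as a function of a uniformly random cell. Logarithms are natural.

Given a factorization $W=BA$, the $\epsilon$-matrix mechanism outputs $B(Ax+z)$, where $z$ has independent Laplace entries of scale $\Delta_A/\epsilon$. It is $\epsilon$-differentially private, and its total mean squared error is $2\epsilon^{-2}\Delta_A^2\|B\|_F^2$. The best $B$ for a given $A$ is $WA^+$ [17].

**Definition 2.1 (Minimum error).** The minimum error of $W$ is $2\epsilon^{-2}\operatorname{opt}(W)$, where
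$$\operatorname{opt}(W)=\inf\{\|B\|_F^2 : W=BA,\ \Delta_A\le 1\}.$$

The singular value bound is $\operatorname{svdb}(W)=\|W\|_*^2/n$. It satisfies $\operatorname{svdb}(W)\le \operatorname{opt}(W)$ [18].

### 2.2 The complexity assumption

The *randomized Exponential Time Hypothesis* (ETH) says that bounded-error randomized algorithms need exponential time for 3SAT. By sparsification [14], it excludes time $2^{o(N)}$ for formulas with $N$ clauses.

We use the quasilinear PCP theorem [11] in its bounded-occurrence form. For constants $c_0,\gamma>0$, a polynomial-time reduction maps a 3CNF formula with $N$ clauses to one with $N'\in[N,N\log^{c_0}N]$ clauses, in which each variable occurs at most $c_0$ times. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, every assignment to the output violates at least $\gamma N'$ clauses.

### 2.3 Probabilistic tools

Throughout, $q\ge2$.

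**(T1) Khintchine and Talagrand** [16, Ch. 4]. Let $g$ be a uniform sign vector. Then $\|\langle g,v\rangle\|_{L_q}\le\sqrt q\,\|v\|$. For an absolute constant $C\ge1$ and every seminorm $\phi$,
$$\|\phi(g)\|_{L_q}\le \mathbb E\phi(g)+C\sqrt q\max_{\|\alpha\|=1}\phi(\alpha).$$

**(T2) Symmetrization and contraction** [16]. If $w^1,\dots,w^n$ are i.i.d. vectors and $\chi$ is 1-Lipschitz with $\chi(0)=0$, then
$$\mathbb E\sup_{\|b\|=1}\frac1n\sum_i\chi(\langle b,w^i\rangle)\le\sup_{\|b\|=1}\mathbb E\chi(\langle b,w^1\rangle)+4\sqrt{\mathbb E\|w^1\|^2/n}.$$

**(T3) Matrix Chernoff** [24]. If $\psi_1,\dots,\psi_r\in\mathbb R^d$ are i.i.d. unit vectors with $\mathbb E\psi_j\psi_j^T=I/d$, then $\sum_j\psi_j\psi_j^T\succeq \frac r{2d}I$ except with probability $de^{-r/(8d)}$.

**(T4) Martingale smoothness** [23]. If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{L_q}^2\le\|X\|_{L_q}^2+(q-1)\|Y\|_{L_q}^2$.

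## 3 A Restricted Singular Value Bound

Let $A$ have sensitivity at most 1 and rows $a_j$. Call $\tau_j=\|a_j\|_{L_1}$ the *mass* of row $j$. All entries lie in $[-1,1]$, and $\sum_j\tau_j\le1$.

**Proposition 3.1.** *Let $W=BA$ with $\Delta_A\le1$. If a matrix $Q$ satisfies $\|Q^Ta_j\|^2\le\Theta\, n\tau_j$ for all $j$, then*
$$\|B\|_F^2\ge\frac{\|WQ\|_*^2}{n\Theta}.$$

*Proof.* We have $\|WQ\|_*\le\|B\|_F\|AQ\|_F$ and $\|AQ\|_F^2\le n\Theta$. ∎

The choice $Q=I$, $\Theta=1$ gives the singular value bound. We gain by choosing $Q$ after seeing $A$. Few rows have large mass, so $Q$ can annihilate them. The remaining rows correlate poorly with any function that has light tails.

**Lemma 3.2.** *Suppose $\|f\|_{L_q}^2\le\kappa\|f\|_{L_2}^2$ on the range of an orthogonal projection $\Pi$. If $a\in[-1,1]^n$ has mass $\tau$, then $\|\Pi a\|^2\le\kappa\tau^{1-2/q}\cdot n\tau$.*

*Proof.* By Hölder's inequality, $\|\Pi a\|_{L_2}^2=\mathbb E[a\cdot\Pi a]\le\tau^{1-1/q}\sqrt\kappa\,\|\Pi a\|_{L_2}$. ∎

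## 4 The Hardness of Minimizing Error

### 4.1 The hardness theorem

**Theorem 4.1.** *Assume randomized ETH. There is a constant $c$ such that no bounded-error polynomial-time algorithm estimates $\operatorname{opt}(W)$ within a factor*
$$n^{1/(\log\log n)^c}.$$
*This holds even for explicitly given workloads with $m\le n$ and integer entries of magnitude at most $n$.*

The error of a given strategy is easy to compute, so finding a strategy within this factor of optimal is hard as well. Hardness also holds for $m>n$: replacing each query $w$ by $w,2w,\dots,nw$ multiplies $\operatorname{opt}$ by exactly $\sum_{j\le n} j^2$.

The reduction rests on a simple fact. A product of $M$ independent standard Gaussians has $L_2$ norm 1 and $L_1$ norm $(2/\pi)^{M/2}$. Queries that behave like such products are therefore cheap in sensitivity. We build a workload whose row space contains them when a formula is satisfiable, and contains only light-tailed functions otherwise.

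One cheap query is of no use, because a strategy must support the whole workload. Cheap queries must cover the row space evenly, and the reduction must construct that space without knowing a satisfying assignment. We obtain both properties from a perfect zero-knowledge encoding.

### 4.2 The hard workloads

Let $\varphi$ be a 3CNF formula with $N$ clauses, where $N$ is large. Take $N'$ from Section 2.2, and let $s$ be least with $2^s\ge4N'$. Let $D=s^{c_1}$, for an absolute constant $c_1$ fixed in Appendix A.1. Let $t$ be the least power of two with $t\ge D^2s^{c_0+2}$. Set
$$k=t^2,\qquad h=t^3,\qquad R=h^2,\qquad M=2^s/h^2 .$$
Thus $D,t,k,h,R$ are all $s^{O(1)}$.

In a graph whose vertices are divided into $M$ parts, a *configuration* is a clique with exactly $2k$ vertices in each part. Edges may lie within parts.

**Lemma 4.2.** *In time $2^{o(N)}$ one can construct a graph with $M$ parts, each of size $\exp(O(Dh\log h))$, with the following properties.*

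*(a) Each part is completely joined to all but at most $D^2$ parts, counting itself among the exceptions.*

*(b) If $\varphi$ is satisfiable, there is a random clique $K$, with exactly $R$ vertices in each part, such that $\Pr[S\subseteq K]$ is the same for all configurations $S$.*

*(c) If $\varphi$ is unsatisfiable, no clique has $7h$ or more vertices in each of $M/s$ or more parts.*

Let $d$ be the number of configurations. If $d<\binom R{2k}^M$, then (b) shows that $\varphi$ is unsatisfiable and the reduction stops. We may therefore assume $d\ge2^{4kM}$.

Let $\mathcal T_u$ be the family of $k$-subsets of part $u$, and let $\mathcal T=\prod_u\mathcal T_u$. We identify $T\in\mathcal T$ with the union of its components $T_u$. Let $g=(g_0,g_1,\dots,g_M)$ consist of independent uniform sign vectors, with $g_0$ indexed by $\mathcal T$ and $g_u$ by $\mathcal T_u$. For each configuration $S$, define
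$$w_S(g)=\binom{2k}{k}^{-M/2}\sum_{T\in\mathcal T,\ T\subset S}g_0(S\setminus T)\prod_{u=1}^Mg_u(T_u).$$

**Definition 4.3.** Let $n=d^5$, and draw independent copies $g^1,\dots,g^n$ of $g$. The workload $W_\varphi$ is the $d\times n$ matrix with columns $w(g^i)=(w_S(g^i))_S$.

The sign monomials appearing in the functions $w_S$ are all distinct, and $|w_S|\le2^{kM}\le d^{1/4}$. Hence
$$\mathbb E\,w(g)w(g)^T=I,\qquad \|w(g)\|\le d^{3/4}. \tag{1}$$

**Lemma 4.4.** *If $\varphi$ is satisfiable, then $\operatorname{opt}(W_\varphi)\le d^3e^{-M/5}$ with probability at least $0.8$.*

**Lemma 4.5.** *If $\varphi$ is unsatisfiable, then $\operatorname{opt}(W_\varphi)\ge d^3e^{-M/10}$ with probability at least $0.8$.*

Appendices A.1–A.3 prove the three lemmas.

### 4.3 Proof of the hardness theorem

Both $d$ and $|\mathcal T|$ are at most $\exp(O(MkDh\log h))$. Since $2^s\le8Ns^{c_0}$,
$$MkDh\log h=2^sD\log h/t=o(N).$$
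So $W_\varphi$ can be sampled in time $2^{o(N)}$. Multiplying it by $\binom{2k}k^{M/2}$ gives integer entries bounded by $n$, and scales $\operatorname{opt}$ by a known amount.

Lemmas 4.4 and 4.5 separate the two cases by a factor $e^{M/10}$. We have $\log n\le Ms^{O(1)}$ and $\log\log n\ge\log M\ge s/2$. For a large enough constant $c$, it follows that
$$n^{1/(\log\log n)^c}=e^{o(M)}.$$
An estimator with this ratio, amplified by taking medians, would decide $\varphi$ with bounded error in time $2^{o(N)}$. This contradicts randomized ETH. ∎

## 5 Analysis of Common Workloads

Section 3 gives nearly sharp bounds when the workload has known structure. Parameter names in this section are independent of those in Section 4. The proofs are in Appendix A.4.

### 5.1 Data cubes

Let the cells be all combinations of values of some attributes, each having at least two values. The *cuboid* on an attribute set $S$ has one counting query for each of the $N_S$ joint values of those attributes. A weighted data cube workload consists of distinct cuboids, with cuboid $S$ scaled by $c_S>0$.

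**Theorem 5.1.** *Let $W$ be a weighted data cube workload with $m\ge2$ queries and at most $k$ attributes per cuboid. Put $\Sigma=\sum_S(c_S^2N_S)^{1/3}$. For an absolute constant $C$,*
$$\frac{\Sigma^3}{(C\log m)^{k+6}}\le\operatorname{opt}(W)\le\Sigma^3 .$$

The upper bound comes from answering the cuboids directly with unequal budgets, as in [26]. For fixed $k$, no strategy improves on this by more than a polylogarithmic factor. That includes the strategies of [4, 10, 20].

### 5.2 Range queries

**Theorem 5.2.** *Fix $k$, and let $N$ be a large power of two. If $W$ consists of all $m$ axis-parallel range queries on $[N]^k$, then*
$$\operatorname{opt}(W)=\Omega_k\!\left(\frac{m\log^{3k}N}{(\log\log N)^k}\right).$$

The wavelet strategy [25] achieves $O_k(m\log^{3k}N)$. For $k=1$, the sharp order follows from Bhowmik and Hasan [8]. The new cases are $k\ge2$.

### 5.3 Arbitrary workloads

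A polynomial approximation ratio, slightly beyond what Theorem 4.1 excludes, is attainable.

**Proposition 5.3.** *A strategy with error $O(\sqrt n)$ times the minimum can be found in polynomial time.*

## 6 Comparison of Mechanisms

Table 1 gives error per query for fixed $k$ and $\epsilon$. The first column of bounds follows from using the wavelet and direct strategies with Gaussian noise.

| Workload | Singular value bound | Best $\epsilon$-matrix mechanism |
|---|---|---|
| All ranges on $[N]^k$ | $O(\log^{2k}N)$ | $\log^{3k-o(1)}N$ |
| All $k$-way marginals on $\nu$ binary attributes | $O(\nu^k)$ | $\nu^{2k-o(1)}$ |

*Table 1: The singular value bound and the optimum under Laplace noise.*

General $\epsilon$-private mechanisms come within a factor $\operatorname{polylog}(m)\log n$ of the Gaussian error [21]. For marginals this gives $\nu^{k+1+o(1)}$ per query. Thus every $\epsilon$-matrix mechanism is polynomially suboptimal, already for two-way marginals.

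## 7 Related Work

The closest work is [17, 18]. Ding et al. [10] proved that selecting an optimal set of cuboids is NP-hard. That result concerns a restricted family of strategies, and we know of no earlier hardness result for the unrestricted problem. Arkhipov and Kalinin [2] proved a cubic logarithmic lower bound for prefix queries with $0/1$ factors, and Bhowmik and Hasan [8] extended it to real factors. Discarding the largest terms of a factorization at each scale, as we do for ranges, also appears in [8].

Our reduction draws on work about product states. Gurvits [12] related them to cliques, Aaronson et al. [1] used birthday collisions to shorten proofs, and Harrow and Montanaro [13] tested product structure through symmetry. Barak et al. [3] converted product overlap into moments of functions in a subspace. That work and Bhattiprolu [7] give hardness results about a single concentrated vector. Strategy selection needs an evenly spread spanning family of such vectors, which is the purpose of Lemma 4.2(b).

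The encoding combines routing and arithmetization [22], bivariate secret sharing [6], and the idea of exposing a few consistent views of a secure computation [15]. Our entropy argument is in the spirit of Braverman et al. [9]. The hardness factor has the form obtained by Manurangsi for densest subgraph [19].

## 8 Conclusion

Under randomized ETH, no efficiently computable measure closely predicts the optimal error of the $\epsilon$-matrix mechanism on all workloads. For ranges and low-order data cubes, a restricted singular value bound shows that known strategies are nearly optimal.

Our hard workloads have signed integer coefficients. Hardness for $0/1$ workloads remains open, as does hardness within a fixed power of $n$.

## A Proofs

### A.1 The graph (Lemma 4.2)

Fix a prime $p\in[h^3,2h^3]$. We work over $\mathbb F_p$ and regard $[h]$ as a subset of it.

**Step 1: arranging the formula in tables.** Apply the PCP theorem. Give the three variable occurrences in clause $j$ the $s$-bit addresses $4j,4j+1,4j+2$. Let the permutation $\pi$ cycle through the occurrences of each variable and fix unused addresses.

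By Beneš routing [5], we can efficiently write $\pi=\pi_{L-1}\cdots\pi_0$ with $L=2s-1$. Each permutation $\pi_\ell$ changes at most one address bit, whose position depends only on $\ell$. Introduce unknowns $z_\ell(a)$ for $\ell\in\mathbb Z_L$, with equations
$$z_{\ell+1}(\pi_\ell a)=z_\ell(a).$$
For each clause add the equation $\prod_a(z_0(a)-e_a)=0$. Here $a$ ranges over its three addresses, and $e_a\in\{0,1\}$ satisfies the corresponding literal. If $\varphi$ is satisfiable, so is this system.

Write an address as $(c,i,j)\in[M]\times[h]\times[h]$, with $j$ the low-order bits. A *table* is a matrix $(z_\ell(c,i,j))_{i,j}$. *Group* $c$ consists of the equations attached to addresses $(c,\cdot,\cdot)$. A group reads at most $2L$ tables, and a table is read by at most two groups. The entries in any one equation have a common row index or a common column index.

Suppose an assignment violates a fraction $\theta$ of the groups. At most $L\theta2^s$ addresses meet a violated group on their route through $\pi_0,\dots,\pi_{L-1}$. If no occurrence of a variable is such an address, then $z_0$ is constant on its occurrences. Give the variable that value if it is Boolean, and assign all other variables arbitrarily. This violates at most $c_0L\theta2^s$ clauses. So if $\varphi$ is unsatisfiable, $\theta\ge\gamma/(8c_0L)=\Omega(1/s)$.

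Take a power of a constant-degree expander on $[M]$, with degree $s^{O(1)}$ and nontrivial normalized eigenvalues at most $s^{-2}$ in magnitude. *Block* $u$ is the union of the groups adjacent to $u$. By the expander mixing lemma, if $\varphi$ is unsatisfiable then **no assignment satisfies $M/s$ blocks**.

Choose $c_1$, independently of $h$, so that:

- each block reads at most $D$ tables, and each table is read by at most $D$ blocks;
- after padding with trivial equations, each block has $Dh$ equations for each $i\in[h]$, involving only row $i$ and column $i$ of its tables.

**Step 2: polynomials.** Label the equations for block $u$ and index $i$ by $(e,j)\in[D]\times[h]$. Interpolate their coefficients in $i$ to obtain polynomials $P_{u,e,j}(x,y)$. These have degree below $h$ in $x$, and degree at most 3 in the list $y$ of row and column entries.

Associate with each table $\beta$ a bivariate polynomial $F_\beta$, of degree below $2h$ in each variable. Associate with each pair $(u,e)$ a bivariate polynomial $G_{u,e}$, of degree below $6h$ in each variable. Block $u$ *uses* the $G_{u,e}$ and the $F_\beta$ of its tables.

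Let $y(x)$ list the values $F_\beta(x,j')$ and $F_\beta(j',x)$, over those tables and all $j'\in[h]$. Put $Z(x)=\prod_{i\in[h]}(x-i)$. The intended identities are
$$P_{u,e,j}(x,y(x))=Z(x)\,G_{u,e}(x,j)\qquad(e\in[D],\ j\in[h]).\tag{2}$$
Both sides have degree below $7h$ in $x$.

For a degree bound $r\in\{2h,6h\}$, a *share at $x$* is a pair $(\rho,\sigma)$ of univariate polynomials of degree below $r$ with $\rho(x)=\sigma(x)$. The share of a bivariate polynomial $F$ is $(F(x,\cdot),F(\cdot,x))$. Shares $(\rho,\sigma)$ at $x$ and $(\rho',\sigma')$ at $x'\ne x$ are *consistent* if $\rho(x')=\sigma'(x)$ and $\rho'(x)=\sigma(x')$.

Pairwise consistent shares at $r$ or more points come from a single polynomial. To see this, interpolate $F$ through $r$ of the rows $\rho$. Every column $\sigma$ agrees with $F$ at $r$ points, and hence everywhere. The same then holds for every row.

**Step 3: the graph.** Give each block a set $E_u\subset\mathbb F_p\setminus[h]$ of $R$ points, so that blocks with a common table get disjoint sets. Greedy coloring does this with $D^2R\le p-h$ points.

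A vertex in part $u$ consists of a point $x\in E_u$ and one share at $x$ for each polynomial used by $u$. These shares must satisfy (2) at $x$. Two vertices are adjacent unless they have the same part and point, or hold inconsistent shares for a common polynomial. The size bound, the running time and property (a) follow.

**Proof of (c).** Suppose a clique has at least $7h$ vertices in each part of a set $U$. For each polynomial used by a block in $U$, the shares in the clique come from a single bivariate polynomial. For $u\in U$, (2) holds at $7h$ points and therefore identically. Setting $x=i\in[h]$ shows that the restrictions of the $F_\beta$ to $[h]^2$ satisfy every block in $U$. Hence $|U|<M/s$.

**Proof of (b).** Fix a solution of the system. Choose each $F_\beta$ independently and uniformly, subject to equaling its table on $[h]^2$. The left side of (2) is then divisible by $Z$, so (2) determines $G_{u,e}(\cdot,j)$ for $j\in[h]$. Choose each $G_{u,e}$ independently and uniformly subject to this. Let $K$ contain the resulting vertex for every $u$ and every $x\in E_u$.

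Fix a configuration $S$ and a polynomial with degree bound $r$. The configuration holds shares for that polynomial at a set $X$ of $\ell$ points. Here $\ell$ is $2k$ times the number of blocks using the polynomial. So $\ell\le2kD\le h$, and $\ell$ does not depend on $S$.

Extend $[h]\cup X$ to a set $Y$ of size $r$. A polynomial corresponds to an arbitrary array of values on $Y\times Y$. Consistent shares on $X$ correspond to an array on the cross $(X\times Y)\cup(Y\times X)$, which has $2\ell r-\ell^2$ points.

For $F_\beta$, the cross misses $[h]^2$. The shares in $S$ therefore occur with probability $p^{-(2\ell r-\ell^2)}$.

Now condition on any choice of the $F_\beta$ that matches $S$. Then $G_{u,e}$ is fixed on $Y\times[h]$ and uniform elsewhere. The fixed region meets the cross in $X\times[h]$. The fixed values there agree with $S$, because both satisfy (2) and $Z$ is nonzero on $X$. So the shares for $G_{u,e}$ occur with probability $p^{-(2\ell r-\ell^2-\ell h)}$.

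The product of these probabilities does not depend on $S$. ∎

### A.2 The satisfiable case (Lemma 4.4)

In this subsection and the next, write $W=W_\varphi$ and set $q=(s\log d)/M$. Then $2\le q\le s^{O(1)}$, and $q$, $\log d$ and $n^{1/q}$ are all $e^{o(M)}$.

**A random query.** Draw $K$ from Lemma 4.2(b), and draw independent signs $\zeta_v$ for the vertices. Write $\zeta_S=\prod_{v\in S}\zeta_v$, and define a unit vector $\psi\in\mathbb R^d$ by
$$\psi_S=\binom R{2k}^{-M/2}\zeta_S\,\mathbf 1[S\subseteq K].$$
The signs make distinct coordinates uncorrelated, and property (b) makes their second moments equal. Thus $\mathbb E\psi\psi^T=I/d$.

Let $\Psi_u$ be the matrix indexed by $\mathcal T_u$ with entry
$$\zeta_T\zeta_{T'}\Big/\sqrt{\tbinom Rk\tbinom{R-k}k}$$
when $T,T'$ are disjoint subsets of $K$, and zero otherwise. Expanding the definitions gives
$$\langle\psi,w(g)\rangle=\Big\langle g_0,\ \bigotimes_u\Psi_ug_u\Big\rangle.\tag{3}$$

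Let $\alpha_u$ be the unit vector with entries $\zeta_T\binom Rk^{-1/2}$ on those $T\in\mathcal T_u$ contained in $K$. Then
$$\|\Psi_u-\alpha_u\alpha_u^T\|_F^2=2-2\sqrt{\tbinom{R-k}k\big/\tbinom Rk}\le2k^2/R=o(1).$$
By the central limit theorem, $\mathbb E_{g_u}\|\Psi_ug_u\|\le\sqrt{2/\pi}+o(1)$.

For fixed $K$, consider the seminorm $\phi_u(v)=\mathbb E_\zeta\|\Psi_uv\|$. Since $\mathbb E_\zeta\Psi_u^T\Psi_u\preceq\binom Rk^{-1}I$, it is at most $2^{-k/2}$ on unit vectors. As $q\le k^{O(1)}$, (T1) gives $\|\phi_u(g_u)\|_{L_q}\le0.85$.

Put $\mu(g)=\mathbb E_\psi|\langle\psi,w(g)\rangle|$. Apply the Minkowski and Khintchine inequalities to (3) in the variable $g_0$. The signs $\zeta$ in different parts are independent, so
$$\|\mu\|_{L_q}\le\sqrt q\,\Big\|\mathbb E_K\prod_u\phi_u(g_u)\Big\|_{L_q}\le\sqrt q\,(0.85)^M.$$
By Markov's inequality and a union bound, with probability at least $0.9$,
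$$\max_i\mu(g^i)\le(10n)^{1/q}\sqrt q\,(0.85)^M\le(0.9)^M.$$
Fix columns for which this holds.

**The strategy.** Let the rows of $\Xi$ be $r=\lceil20d\log d\rceil$ independent copies of $\psi$. Put $A=\Xi W$ and $B=(\Xi^T\Xi)^{-1}\Xi^T$. By (T3), with probability $1-o(1)$ the inverse exists and
$$W=BA,\qquad\|B\|_F^2=\operatorname{tr}(\Xi^T\Xi)^{-1}\le2d^2/r.$$

By (1), the $\ell_1$ norm $X$ of a column of $A$ is a sum of independent terms in $[0,d^{3/4}]$. Hence $\mathbb Ee^{X/d^{3/4}}\le e^{2\mathbb EX/d^{3/4}}$. With probability at least $3/4$, a union bound over the columns gives
$$\Delta_A\le2r(0.9)^M+d^{3/4}\log(4n)\le3r(0.9)^M,$$
where we used $d^{-1/4}\le2^{-M}$. Some $\Xi$ satisfies both bounds, so
$$\operatorname{opt}(W)\le18d^2r(0.81)^M\le d^3e^{-M/5}.\qquad∎$$

### A.3 The unsatisfiable case (Lemma 4.5)

For $U\subseteq[M]$, consider arrays $b(T,T')$ indexed by $T,T'\in\prod_{u\in U}\mathcal T_u$. Let $V_U$ be the space of arrays that depend only on $T\cup T'$, and that vanish unless this union is a clique with $2k$ vertices in each part of $U$. We first show that these arrays are far from products.

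**Lemma A.1.** *Let $\varphi$ be unsatisfiable and $|U|\ge4M/s$. Let $b\in V_U$ be a unit vector, and let $\xi(T,T')=\beta(T')\prod_{u\in U}\alpha_u(T_u)$, where $\beta$ and all $\alpha_u$ are unit vectors. Then $|\langle b,\xi\rangle|\le e^{-Ms/240}$.*

*Proof.* Taking absolute values, we may assume that all entries are nonnegative and that $\sigma=\langle b,\xi\rangle>0$. The entrywise products $P=b\xi/\sigma$, $\xi^2$ and $b^2$ are probability distributions, and
$$\mathrm{KL}(P\|\xi^2)+\mathrm{KL}(P\|b^2)=-2\log\sigma=:\Lambda .$$

List each $T_u$ and each $T'_u$ in an independent random order, as $X_u^1,\dots,X_u^k$ and $Y_u^1,\dots,Y_u^k$. This preserves both divergences. Under $\xi^2$, the lists $X_u$ and the whole collection $Y$ are mutually independent. Under $b^2$, the law is invariant under permuting the $2k$ positions of any part.

Write $X^i=(X^i_u)_u$, $Y^j=(Y^j_u)_u$ and $Z_{ij}=(X^{<i},Y^{<j})$. Entropy $\mathsf H$, mutual information $\mathsf I$ and expectations refer to $P$.

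*Near-independence.* By the chain rule and subadditivity of entropy,
$$\sum_{i,j,u}\mathsf I(X_u^i;Y^j\mid Z_{ij})=\sum_{i,u}\mathsf I(X_u^i;Y\mid X^{<i})\le\sum_u\mathsf H(X_u)-\mathsf H(X\mid Y)\le\Lambda.\tag{4}$$
The last step holds because the entropy expression is the divergence of $P$ from the product of its marginals. That divergence is at most $\mathrm{KL}(P\|\xi^2)$.

*Near-symmetry.* Condition on $Z_{ij}=z$, and let $p_u,p_u'$ be the laws of $X_u^i,Y_u^j$. Let $J_u$ be the unordered pair $\{X_u^i,Y_u^j\}$, and let the bit $O_u$ give its order. Under $b^2$, these bits are independent and uniform given all the pairs. So the conditional divergence of $(X^i,Y^j)$ between $P$ and $b^2$ is at least
$$\sum_u\big(\log2-\mathsf H(O_u\mid J_u,Z_{ij}=z)\big)\ge\tfrac12\sum_u\mathrm{TV}(p_u,p'_u)^2.$$
Here we applied Pinsker's inequality to the law of each ordered pair and its symmetrization.

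Along a diagonal $i-j=\text{const}$, the chain rule bounds the sum of the expected conditional divergences by $\Lambda$. There are fewer than $2k$ diagonals, so
$$\sum_{i,j}\mathbb E\sum_u\mathrm{TV}(p_u,p_u')^2\le4k\Lambda.\tag{5}$$

*Extracting a clique.* Put $\eta=1/(224hD^2)$. Given $(i,j,z)$, call $u$ *good* if
$$\mathsf I(X_u^i;Y^j\mid Z_{ij}=z)\le\eta\quad\text{and}\quad\mathrm{TV}(p_u,p_u')\le1/2.$$
Choose $i,j$ uniformly and draw $z$ from $P$. By (4) and (5), the expected number of parts that are not good is at most
$$\frac{\Lambda}{k^2\eta}+\frac{16\Lambda}k\le\frac{240D^2\Lambda}t\le\frac{240\Lambda}{s^2}.$$
Suppose that $\Lambda\le|U|s^2/480$. Then we can fix $(i,j,z)$ with at least $|U|/2$ good parts.

For good $u$, let $r_u$ be the distribution proportional to $\min(p_u,p'_u)$. It is bounded by both $2p_u$ and $2p_u'$.

Let $u,v$ be good, possibly equal. The vertices $X_u^i$ and $Y_v^j$ are always adjacent, and their conditional mutual information is at most $\eta$. By data processing, independent samples from $p_u$ and $p_v'$ are adjacent with probability at least $e^{-\eta}$. Independent samples from $r_u$ and $r_v$ are therefore nonadjacent with probability at most $4\eta$. Equal vertices count as nonadjacent.

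Draw $14h$ samples from each $r_u$, and delete every sample that is nonadjacent to another. The survivors form a clique. By Lemma 4.2(a), each sample is deleted with probability at most $14hD^2\cdot4\eta=1/4$. Each good part thus keeps at least $7h$ samples with probability at least $1/2$.

In some outcome, at least $|U|/4\ge M/s$ parts do so. This contradicts Lemma 4.2(c). Hence $\Lambda>|U|s^2/480\ge Ms/120$. ∎

**Lemma A.2.** *If $\varphi$ is unsatisfiable, then $\|\langle b,w(g)\rangle\|_{L_q}\le e^{o(M)}$, uniformly over unit vectors $b\in\mathbb R^d$.*

*Proof.* The array $\tilde b(T,T')=\binom{2k}k^{-M/2}b_{T\cup T'}$, taken to be zero off configurations, is a unit vector in $V_{[M]}$. Let $\Phi(g_1,\dots,g_M)$ be the Euclidean norm of the vector
$$\sum_T\tilde b(T,\cdot)\prod_ug_u(T_u).$$
Khintchine's inequality in $g_0$ gives $\|\langle b,w(g)\rangle\|_{L_q}\le\sqrt q\,\|\Phi\|_{L_q}$.

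The function $\Phi$ is a seminorm in each argument. This remains true after averaging or maximizing over other arguments. Apply (T1) to $g_1,\dots,g_M$ in turn, using the triangle inequality and $\max\mathbb E\le\mathbb E\max$. We obtain
$$\|\Phi\|_{L_q}\le\sum_{U\subseteq[M]}(C\sqrt q)^{|U|}\ \mathbb E\max_{\|\alpha_u\|=1,\ u\in U}\Phi\big((\alpha_u)_{u\in U},(g_u)_{u\notin U}\big).$$

Fix $U$, and let $b'$ be the array obtained by contracting $\tilde b$ with the $g_u$ for $u\notin U$. Then $\mathbb E\|b'\|^2=1$. The maximum is at most $\|b'\|$, so its expectation is at most 1.

Each slice of $b'$ with $(T'_u)_{u\notin U}$ fixed lies in $V_U$. If $|U|\ge4M/s$, applying Lemma A.1 to each slice improves the bound to $e^{-Ms/240}$. Since $q\le s^{O(1)}$,
$$\|\Phi\|_{L_q}\le\sum_{j<4M/s}\binom Mj(C\sqrt q)^j+(1+C\sqrt q)^Me^{-Ms/240}\le e^{O(M\log s/s)}.\qquad∎$$

*Proof of Lemma 4.5.* Let $\kappa\ge1$ be the bound in Lemma A.2, and put $\lambda=\kappa(\kappa d^2)^{1/(q-1)}=e^{o(M)}$. For every unit vector $b$,
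$$\mathbb E(|\langle b,w(g)\rangle|-\lambda)_+\le\kappa^q\lambda^{1-q}=d^{-2}.$$
We have $\sqrt{d/n}=d^{-2}$. So by (T2) and Markov's inequality, with probability at least $0.9$,
$$\sup_{\|b\|=1}\frac1n\sum_i(|\langle b,w(g^i)\rangle|-\lambda)_+\le50d^{-2}.\tag{6}$$
By (1), $\mathbb E\|WW^T/n-I\|_F^2\le d^3/n$. Hence $WW^T\succeq\frac n2I$ with probability $1-o(1)$. Assume both events.

Let $a\in[-1,1]^n$ have mass $\tau\le2/d$, and put $y=\|Wa\|/n$. Then $y\le\lambda\tau+50d^{-2}$ by (6), and $y\le d\tau$ by (1). If $y\le2\lambda\tau$, then $y^2\le8\lambda^2\tau/d$. Otherwise $y\le100d^{-2}$, so $y^2\le100\tau/d$. In both cases,
$$\|Wa\|^2/n\le\Theta\,n\tau,\qquad\text{where }\Theta=100\lambda^2/d.$$

Now take any factorization $W=BA$ with $\Delta_A\le1$. Fewer than $d/2$ rows $a_j$ have mass above $2/d$. Choose an orthogonal projection $\Pi$ on $\mathbb R^d$, of rank at least $d/2$, that annihilates $Wa_j$ for those rows.

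The matrix $Q=W^T\Pi/\sqrt n$ satisfies the hypothesis of Proposition 3.1, and $\|WQ\|_*\ge d\sqrt n/4$. Therefore
$$\|B\|_F^2\ge\frac{d^3}{1600\lambda^2}\ge d^3e^{-M/10}.\qquad∎$$

### A.4 Analysis of common workloads

**Proof of Theorem 5.1.** Put $y_S=(c_S^2N_S)^{1/3}$. Measuring each cuboid $S$ with weight $y_S/\Sigma$ has sensitivity 1 and cost $\sum_Sy_S^3(\Sigma/y_S)^2=\Sigma^3$.

For the lower bound, discard the cuboids with $y_S<\Sigma/(2m)$. They contribute at most half of $\Sigma$. Divide the rest into $O(\log^2m)$ classes by the dyadic sizes of $y_S$ and $N_S$. Some class consists of $t$ cuboids with
$$y_S\ge y,\qquad N\le N_S<2N,\qquad ty=\Omega(\Sigma/\log^2m).$$

Let $V_S$ be the space of functions that depend only on the attributes in $S$ and have mean zero in each of them. These spaces are mutually orthogonal, and $\dim V_S\ge2^{-k}N_S$. Their sum $V$ over the chosen class has dimension $d\ge2^{-k}tN$.

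Cuboid $S$ contributes to $W^TW$ the projection onto functions of $S$, multiplied by $nc_S^2/N_S$. So $\|Wf\|^2\ge ny^3\|f\|^2/(4N^2)$ for $f\in V$.

Write $f=\sum_S f_S$ with $f_S\in V_S$. Applying (T4) to each attribute in turn gives
$$\|f\|_{L_q}^2\le q^k\sum_S\|f_S\|_{L_q}^2\le q^k(2N)^{1-2/q}\|f\|_{L_2}^2.$$
The second step holds because $f_S$ is constant on each of $N_S$ sets of equal size.

Given a strategy, let $\Pi$ project onto the subspace of $V$ orthogonal to all rows of mass above $2/d$. Its rank is at least $d/2$, so $\|W\Pi\|_*^2/n\ge4^{-k-2}t^2y^3$. With $q=2+\log m$, Lemma 3.2 allows
$$\Theta=q^k(4N/d)^{1-2/q}\le e^22^{k+2}q^k/t.$$
Proposition 3.1 gives $\operatorname{opt}(W)\ge(ty)^3/(e^28^{k+2}q^k)$, as required. ∎

**Proof of Theorem 5.2.** Implied constants may depend on $k$. Put $N=2^{L+1}$, and keep only the $n=2^{Lk}$ cells whose coordinates all exceed $N/2$. Every prefix query on this subgrid occurs at least $n$ times in the restricted workload. Deleting rows or columns cannot increase $\operatorname{opt}$, and $m=\Theta(n^2)$. It therefore suffices to show that the prefix workload $P$ has $\operatorname{opt}(P)=\Omega(nL^{3k}/\log^kL)$.

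For a dyadic interval $I$ of length at least 4, let $h_I$ and $v_I$ be the unit vectors with sign patterns $(+,+,-,-)$ and $(-,+,+,-)$ on its quarters. Each family is orthonormal. The prefix sums of $h_J$ vanish outside $J$ and are affine on each half of $J$, while $v_I$ annihilates affine functions on $I$. In one dimension, this gives $\langle v_I,Ph_J\rangle=0$ unless $J\subseteq I$. Direct summation gives $\langle v_I,Ph_I\rangle=|I|/8$.

Taking tensor products, dyadic boxes $I,J$ of equal volume satisfy
$$\langle v_I,Ph_J\rangle=8^{-k}|I|\,\mathbf 1[I=J].\tag{7}$$

For $L/2\le\ell\le L-2$, let $V_\ell$ be spanned by the $h_I$ with $|I|=n2^{-\ell}$. Its dimension is $d_\ell=2^\ell\binom{\ell+k-1}{k-1}$.

Split $f\in V_\ell$ into components $f_r$ according to the shape of the boxes. Each $|f_r|$ is constant on each of $2^\ell$ equal boxes. Applying (T4) along the dyadic filtration of each coordinate gives
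$$\|f\|_{L_q}^2\le q^k\sum_r\|f_r\|_{L_q}^2\le q^k2^{\ell(1-2/q)}\|f\|_{L_2}^2.\tag{8}$$

Given a strategy, sort its rows by decreasing mass, padding with zero rows if necessary. The index ranges $(d_\ell/4,d_\ell/2]$ are disjoint, so $\sum_\ell d_\ell\tau_{d_\ell/2}\le4$. At least half of the levels therefore satisfy $2^\ell\tau_{d_\ell/2}\le\rho$, for some $\rho=O(L^{-k})$.

For each such level, let $\Pi_\ell$ project onto the subspace of $V_\ell$ orthogonal to the first $d_\ell/2$ rows. Put $\Pi=\sum_\ell\Pi_\ell$. Pairing $P\Pi$ with the partial isometry $h_I\mapsto v_I$ and using (7),
$$\|P\Pi\|_*\ge\sum_\ell8^{-k}n2^{-\ell}\operatorname{rank}\Pi_\ell=\Omega(nL^k).$$

Moreover, $\Pi_\ell a_j=0$ unless $2^\ell\tau_j\le\rho$. Take $q=\log L\ge4$. By (8) and Lemma 3.2,
$$\|\Pi a_j\|^2\le q^kn\tau_j\sum_{\ell:\,2^\ell\tau_j\le\rho}(2^\ell\tau_j)^{1-2/q}\le4q^k\rho^{1-2/q}\,n\tau_j.$$
Proposition 3.1 now applies with $\Theta=O(\log^kL/L^k)$, which proves the claim. ∎

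**Proof of Proposition 5.3.** Solve the semidefinite program for the Gaussian matrix mechanism [17] to within a factor 2. Since $\ell_2$ norms are at most $\ell_1$ norms, this gives $W=BA$ in which the columns of $A$ have Euclidean norm at most 1 and $E=\|B\|_F^2\le2\operatorname{opt}(W)$.

Rotate the factorization so that $B$ has orthogonal columns of decreasing length. Let $r=\lfloor\sqrt n\rfloor$, and write $W=B_1A_1+W_2$, where $A_1$ consists of the first $r$ rows of $A$. Then $\Delta_{A_1}\le\sqrt r$, and each column of $W_2$ has squared length at most $E/(r+1)$.

Stacking $A_1/(2\sqrt r)$ on $I/2$ gives a strategy of sensitivity at most 1. Its cost is at most $4rE+4nE/(r+1)\le8\sqrt n\,E$. ∎
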